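# One Domain Suffices or: Why Deep Features Learned by ERM Transfer Out of Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

A network that fails under distribution shift can often be repaired by refitting its last layer. This led Rosenfeld, Ravikumar and Risteski (2022) to conjecture that empirical risk minimization (ERM) learns features sufficient for out-of-distribution generalization. Existing transfer guarantees for deep representations do not explain this, because they require as many source tasks as there are features. We prove the conjecture in the teacher–student model, at every depth, from *one* source domain with a scalar label. The result covers tanh, SiLU and tanh-form GELU networks with bounded weights. Every student of the teacher's depth, however it was trained, linearly decodes the teacher's features in each layer. On any target distribution with enough moments, the squared decoding error is at most a constant times the student's excess risk on the source. This linear rate is optimal, and it holds for overparameterized students whose individual units converge far more slowly. The constant is not explicit and depends on the width, but it is independent of the input dimension. ERM followed by last-layer retraining therefore attains a parametric rate on the target, even if source and target have disjoint supports. We also prove the last-layer bound for transformers, give a polynomial constant for shallow ReLU networks, and show that one extra layer can destroy the guarantee.

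## 1 Introduction

Deep networks trained by ERM often lose much of their accuracy on a new domain. The usual diagnosis is that they have learned the wrong features, and many training objectives are designed to correct them (Arjovsky et al., 2019). Rosenfeld et al. (2022) put this diagnosis to a test. They froze a trained network, refit its last layer with access to the test domain, and recovered most of the lost accuracy. Kirichenko et al. (2023) found the same effect for spurious correlations. Rosenfeld et al. conjectured that the effect is general, and their analysis of Domain-Adjusted Regression takes it as a premise.

The theory of representation learning gives little reason to believe this premise. A source task constrains one linear combination of the features, and the target may need another. Transfer guarantees for $k$ features accordingly assume at least $k$ diverse tasks or outputs (Tripuraneni et al., 2020; Du et al., 2021; Xu and Tewari, 2021). They also assume that the target inputs resemble the source inputs, which is exactly what fails in domain generalization.

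We show that neither assumption is needed for standard smooth networks. Suppose all domains share the features of an unknown teacher network. Then every student of the same depth has a linear readout satisfying

$$
\text{squared error in the teacher's features on the target}\;\le\; C\cdot\text{excess risk on the source}.
$$

The readout does not depend on the target, and the student may be wider than the teacher. **A student cannot fit one domain without learning, to the same order of accuracy, the features needed for all the others.** It follows that ERM on $n_S$ source samples in dimension $d$, followed by refitting a last layer of width $m$ on $n_T$ target samples, has target error $\tilde O(Cd/n_S+m/n_T)$. To our knowledge this is the first such rate for overparameterized networks of arbitrary depth trained on one scalar task.

Our results concern the realizable setting, and they describe networks with small risk without saying how to find one. The constant for deep networks comes from a compactness argument and may be very large. Some restrictions are unavoidable: the constant must grow with the width, and the inequality is false for deeper students and for sufficiently deep ReLU networks.

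## 2 One Label Can Reveal Many Features

Suppose the source label is $x_1+x_2$ and the target label is $x_1-x_2$, so that $x_2$ is a spurious feature whose sign flips. A linear representation can fit the source with the single feature $x_1+x_2$, and no refitting will then fit the target. This is why diverse tasks are usually assumed.

Nonlinear units cannot be merged in this way. A tanh network that computes *exactly* the same function as a non-redundant teacher contains the teacher's units up to sign (Fefferman, 1994; Vlačić and Bölcskei, 2021). But ERM never fits exactly, and an overparameterized student can fit very well without containing a good copy of any unit.

**Example 2.1.** For small $t$, let

$$
g_t(z)=\sum_{i=1}^n(-1)^{i+1}\binom ni\tanh(z+it).
$$

The difference $g_t-\tanh$ is an $n$-th finite difference, so it is $O(t^n)$. The student $g_t(x_1)+g_t(x_2)$ therefore fits the teacher $\tanh x_1+\tanh x_2$ with squared error $O(t^{2n})$. Its best individual units have squared error of order $t^2$.

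An argument that matches units one at a time thus loses a power that grows with the width. Yet this student transfers with no such loss: negating its second group of units fits $\tanh x_1-\tanh x_2$ with squared error $O(t^{2n})$. **The right object of study is the weighted sum of all student units near a given teacher unit.** We call such a group a *cluster*.

In a deep network, the clusters are fed by shared lower layers that are themselves inexact and overparameterized. Their errors might cancel on the source and reappear when the head changes. Our main lemma shows that cancellation can hide at most a constant factor.

## 3 A Deep Model of Distribution Shift

The activation $\sigma$ is either $\tanh$ or a *gated* activation

$$
\sigma(z)=\tfrac z2\bigl(1+\tanh q(z)\bigr),\qquad q\text{ an odd polynomial with }q'>0 .
$$

Taking $q(z)=z/2$ gives SiLU, and $q(z)=\sqrt{2/\pi}\,(z+0.044715z^3)$ gives the tanh form of GELU. A network with $L$ hidden layers maps $h^0=x\in\mathbb R^d$ to

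$$
v_i^\ell=\bigl\langle w_i^\ell,\,(1,h^0,\dots,h^{\ell-1})\bigr\rangle,\qquad h_i^\ell=\sigma(v_i^\ell),
$$

and outputs a single preactivation $f=v^{L+1}$. Since arbitrary skip connections are allowed, this includes fully connected, convolutional and residual networks without normalization. Let $\mathcal N(L,m,B)$ be the class of such networks with at most $m$ units per layer and all $\|w_i^\ell\|\le B$.

The *features* of layer $\ell$ are $\Phi^\ell=(1,v^\ell,h^\ell)$. We include preactivations because gated activations satisfy $\sigma(-z)=\sigma(z)-z$, which lets a student use a reflected copy of a unit. For tanh, our proof decodes the teacher's activations from the student's activations alone.

Fix a teacher $f^*\in\mathcal N(L,m,B)$ with preactivations $u^\ell$ and features $\Phi_*^\ell$. Let $p_z$ denote the normal law with mean $z$ and variance one (regression) or the Bernoulli law with log-odds $z$ (classification). The two domains are

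$$
\text{source: } x\sim P_S,\ y\sim p_{f^*(x)};\qquad\quad \text{target: } x\sim P_T,\ y\sim p_{\beta^\top\Phi_*^L(x)} .
$$

Both the input law and the head may change. Even the exact source predictor $f^*$ can therefore be poor on the target.

The *source error* of a student is $\mathcal R_S(f)=\mathbb E_{P_S}\,\Delta(f(x),f^*(x))$. Here $\Delta(z,z')$ may be the squared error $(z-z')^2$, the excess log loss $\mathrm{KL}(p_{z'}\|p_z)$, or the squared Hellinger distance $1-\int\sqrt{p_zp_{z'}}$. On bounded sets, each is at least a positive multiple of $(z-z')^2$.

**Connection to Domain-Adjusted Regression.** Rosenfeld et al. (2022) model the features in domain $e$ as $A_e\epsilon$ and the log-odds as $\beta^{*\top}\epsilon$, so that domain $e$ has the linear head $A_e^{-\top}\beta^*$. They assume that the trained network supplies these features. We assume that some network supplies them, and prove that the trained one does too.

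## 4 Theoretical Analysis

We need two assumptions. The first excludes constant, duplicated and unused teacher units.

**Assumption 4.1 (No redundant units).** There is $\gamma>0$ such that, in every hidden layer $\ell$ of the teacher:

1. the weights that each unit places on layer $\ell-1$ have norm at least $\gamma$;
2. $\|w_j^\ell\pm w_{j'}^\ell\|\ge\gamma$ for $j\ne j'$;
3. each unit has a weight of magnitude at least $\gamma$ into some unit of layer $\ell+1$.

**Assumption 4.2 (The source covers a ball).** There are positive numbers $\eta=(\eta_r)_{r\ge1}$ with the following property. For every $U\in\mathbb R^{r\times d}$ with orthonormal rows, the law of $Ux$ under $P_S$ dominates $\eta_r$ times Lebesgue measure on some ball of radius $\eta_r$ whose center has norm at most $1/\eta_r$.

**On the assumptions.** Almost every teacher satisfies Assumption 4.1 for some $\gamma$. A condition like its third item is necessary, since a student can delete a unit that the source does not use. Assumption 4.2 holds whenever $P_S$ has a density bounded below on some ball, however small. Isotropic log-concave laws satisfy it with $\eta$ independent of $d$ (Lovász and Vempala, 2007).

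The target enters only through its one-dimensional moments,

$$
M_N(Q)=\sup_{\|w\|=1}\mathbb E_Q\bigl(1+|w^\top x|\bigr)^{2N}.
$$

**Theorem 4.3 (One domain suffices).** *Fix $\sigma,\Delta,L,m,B,\gamma,\eta$. There are constants $C,N\ge1$ such that the following holds in every dimension $d$, for every teacher and source satisfying Assumptions 4.1 and 4.2. For every student $f\in\mathcal N(L,m,B)$ there are matrices $\Gamma_1,\dots,\Gamma_L$ of norm at most $C$ such that, for every distribution $Q$ on $\mathbb R^d$ and every layer $\ell$,*

$$
\mathbb E_Q\bigl\|\Gamma_\ell\Phi^\ell(x)-\Phi_*^\ell(x)\bigr\|^2\;\le\;C\,M_N(Q)\,\mathcal R_S(f).
$$

*In particular, the head $\Gamma_L^\top\beta$ has squared error at most $C\|\beta\|^2M_N(P_T)\,\mathcal R_S(f)$ on the target.*

*Proof sketch.* We grade functions by the number of nested exponentials needed to write them. The Ax–Schanuel theorem implies that last-layer units of full grade, together with all their derivatives, are linearly independent even when the coefficients are arbitrary functions from the lower layers. Hence, along any analytic curve of parameters, the error of each cluster vanishes at least as fast as the total error. Resolution of singularities turns this into an inequality valid at every input. The weighted mean preactivation of a cluster is itself a network with one layer fewer, so the argument repeats down to the first layer. The full proof is in Appendix A.3.

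**Remark 4.4.** The exponent one on $\mathcal R_S$ cannot be increased. The student $\tanh(x+t)$ fits the teacher $\tanh x$ with squared error of order $t^2$. Its decoding error has the same order, because $\tanh'$ is not in the span of $1,x,\tanh x$. For $P_T=P_S$, the last claim of the theorem is the task-diversity condition of Tripuraneni et al. (2020), now satisfied by a single task.

### 4.1 The Sample Complexity of Last-Layer Retraining

We now analyze last-layer retraining itself. First minimize the log loss over $\mathcal N(L,m,B)$ on $n_S$ source samples. Then freeze the last-layer features and minimize the log loss on $n_T$ independent target samples, over heads of norm at most $(2m+1)B^2/\gamma$. Let $\mathcal H_T$ be the squared Hellinger distance between the predicted and true label laws, averaged over $P_T$.

**Theorem 4.5 (ERM with last-layer retraining).** *In the setting of Theorem 4.3, suppose that $\|\beta\|\le B$ and $M_N(P_S),M_N(P_T)\le M$. Then for $n_S\ge2$ and $n_T\ge1$,*

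$$
\mathbb E\,\mathcal H_T\;\le\;C\,\frac{d\log(dn_S)}{n_S}+\frac{(2m+1)\log(Cn_T)}{n_T},
$$

*where $C$ depends only on $\sigma,L,m,B,\gamma,\eta,M$.*

Up to a logarithm, the second term is the cost of a linear regression on $2m+1$ known features. **All dependence on the input dimension is paid for with source data.** For classification, the excess error rate is at most $2\sqrt{2\mathcal H_T}$.

### 4.2 Applying the Analysis to Transformers

The argument uses little about the layers below the last, and it extends to attention and normalization. A *transformer* embeds $J\ge2$ real-valued patches as tokens $h_t=Ex_t+p_t$ of dimension at least two. Each block then performs the two updates

$$
h_t\leftarrow h_t+W_O(o_t^1,\dots,o_t^H),\qquad h_t\leftarrow h_t+W_2\,\sigma(W_1z_t+c_1)+c_2 .
$$

Before each update, $z_t=\mathrm{LN}(h_t)$ is computed by layer normalization with learned gain and bias and a fixed stabilizer $\epsilon>0$. Each head has its own weights and outputs

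$$
o_t=\sum_{t'}\operatorname{softmax}_{t'}\bigl((W_Qz_t+c_Q)^\top W_Kz_{t'}\bigr)\,W_Vz_{t'} .
$$

A final pooling layer computes $v=W\,\mathrm{LN}(h_1)+c$ and $f=b^\top\sigma(v)+b_0$. Its features are $\Phi=(1,v,\sigma(v))$.

**Theorem 4.6 (Transformers).** *Fix teacher and student architectures with the same number of blocks and arbitrary embedding dimensions, head counts and widths. Let $P_S$ have a density bounded below on some ball. For Lebesgue-almost every teacher and every compact set of student parameters, there are constants $C,N$ such that each student in the set has a matrix $\Gamma$ with $\|\Gamma\|\le C$ and*

$$
\|\Gamma\Phi(x)-\Phi_*(x)\|^2\le C(1+\|x\|)^{2N}\,\mathcal R_S(f)\qquad\text{for all }x .
$$

Here the constants may depend on the teacher, the source and the input dimension.

### 4.3 An Explicit Constant for Shallow ReLU Networks

With one hidden layer and Gaussian inputs, a different argument gives a polynomial constant. It needs no bound on the student's width or weights. Write $z_+=\max(z,0)$.

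**Theorem 4.7.** *Let $x$ be standard Gaussian. Let $f^*=\sum_{j=1}^ka_j(w_j^\top x)_+$, where $a_j\neq0$ and the $w_j$ are unit vectors with $|w_j^\top w_{j'}|\le1-\gamma$ for $j\ne j'$ and some $\gamma\in(0,1]$. For every student $f=\sum_ib_i(v_i^\top x)_+$ and every target $g^*=\sum_j\beta_j(w_j^\top x)_+$, some $g$ in the span of the functions $(v_i^\top x)_+$ and $v_i^\top x$ satisfies*

$$
\mathbb E(g-g^*)^2\le c\left(\frac{\log 2k}{\gamma}\right)^{5/2}\sum_{j=1}^k\frac{\beta_j^2}{a_j^2}\cdot\mathbb E(f-f^*)^2,
$$

*where $c$ is an absolute constant.*

## 5 Where Sufficiency Fails

Sufficiency fails when the student can finish computing the label before it reaches its last layer.

**Proposition 5.1.** *Let $P_S$ be uniform on the unit ball, let $\Delta$ be the squared error, and let the entries of $\Phi_*^L$ span at least four dimensions in $L^2(P_S)$. There is $\lambda>0$ such that, in each case below, some student has last-layer features $\Phi$ with $\mathbb E_{P_S}\|\Gamma\Phi-\Phi_*^L\|^2\ge\lambda$ for every matrix $\Gamma$.*

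1. *The activation is gated. The student has $L+1$ hidden layers and zero source error.*
2. *The activation is gated and $L\ge2$. The student lies in $\mathcal N(L,m,2)$, and its source error tends to zero as $m\to\infty$.*
3. *The activation is ReLU and $L>\lceil\log_2(d+1)\rceil$. The student has $L$ hidden layers and zero source error.*

So Theorem 4.3 cannot be extended to deeper students, to width-independent constants, or to all ReLU networks. The first item is consistent with the observation that surplus layers harm transfer (Masarczyk et al., 2023).

**The source determines the correct depth.** A shallower student can be padded to depth $L$ with zero layers that its output skips. Its last-layer features are then constant, so Theorem 4.3 with Gaussian $Q$ bounds its source error away from zero. Thus $L$ is the smallest depth at which the source error can vanish.

## 6 Related Work

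Guarantees for transferring a shared representation rest on task diversity (Tripuraneni et al., 2020; Du et al., 2021). Xu and Tewari (2021) note that pretraining typically uses one task, and they obtain diversity from many classes. Linear identifiability of representations likewise uses many classes (Roeder et al., 2021), and it need not be stable when the likelihoods are merely close (Nielsen et al., 2025). Damian et al. (2022) prove transfer from one task for a specific training procedure with one hidden layer and Gaussian inputs.

The closest results concern exact identifiability. For tanh, the zero-error case of Theorem 4.3 follows from Vlačić and Bölcskei (2021), who build on Fefferman (1994). Our pole argument descends from theirs. Konda (2026) studies exact identifiability of LLaMA-style decoders, including wider students, and Grohs and Trödler (2026) study full rank and stable sampling of tanh networks. Identifiability combined with the Łojasiewicz inequality gives a rate with an unspecified exponent, and Example 2.1 shows that the exponent for individual units does degrade with the width. Our contribution is that linear readouts lose nothing in the exponent.

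For ReLU students, Tian (2020) proves specialization in the lowest layer. Zhou et al. (2021) analyze overparameterized shallow students through averaged groups of neurons and Hermite expansions, and theirs is the closest precedent for Theorem 4.7. Expanding clusters into moments is standard for mixture models (Heinrich and Kahn, 2018). Watanabe (2009) brought resolution of singularities to learning theory. Testing an inequality along curves comes from the theory of integral closure (Lejeune-Jalabert and Teissier, 2008), and grading functions by nested exponentials goes back to Liouville (see Ritt, 1948).

## A Proofs of Main Results

### A.1 Notation

The constants $C$ and $N$ may increase from line to line. Write $\sigma(z)=\rho(z)+\kappa z/2$. For tanh, $\kappa=0$, $\rho=\tanh$, and we set $q(z)=z$. For gated activations, $\kappa=1$ and $\rho(z)=\frac z2\tanh q(z)$. In both cases $\rho$ is odd or even.

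Let $\mathcal O$ be the integral domain of real analytic functions on $\mathbb R^r$. Put $\mathcal A_{-1}=\mathbb R$, and for $D\ge0$ let

$$
\mathcal A_D=\bigl\{f\in\mathcal O:\ f\text{ is algebraic over }\mathbb R(x_1,\dots,x_r,\ e^g:g\in\mathcal A_{D-1})\bigr\}.
$$

These form an increasing sequence of rings. Each contains every element of $\mathcal O$ that is algebraic over its fraction field. If $z\in\mathcal A_{D-1}$, then $\tanh q(z)\in\mathcal A_D$.

An analytic function $V(\theta,x)$ on $\mathbb R^p\times\mathbb R^r$ is a *family of order $D$* if, for every multi-index $\alpha\ge0$:

- $\partial_\theta^\alpha V(\theta,\cdot)\in\mathcal A_D$ for every $\theta$;
- $|\partial_\theta^\alpha V(\theta,x)|$ is bounded by a polynomial in $\|x\|$, uniformly for $\theta$ in any bounded set.

Families of order $D$ form a ring, and they also have order $D+1$. If the $V_i$ have order $D$, then $(\epsilon+\sum_iV_i^2)^{-1/2}$ has order $D$, while $\tanh q(V_i)$ and $\operatorname{softmax}(V)$ have order $D+1$. Indeed, these new functions are bounded, and their derivatives are polynomials in the new functions, the $V_i$ and the derivatives of the $V_i$. In particular, as functions of the weights and the input, $v^\ell$ has order $\ell-1$ and $h^\ell$ has order $\ell$.

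We use two classical theorems.

**Ax–Schanuel** (Ax, 1971, Theorem 3, applied to the fraction field of $\mathcal O$). If $y_1,\dots,y_n\in\mathcal O$ are $\mathbb Q$-linearly independent modulo $\mathbb R$, then

$$
\operatorname{trdeg}_{\mathbb R}\mathbb R(y_1,\dots,y_n,e^{y_1},\dots,e^{y_n})\ge n+\operatorname{rank}(\partial y_i/\partial x_j).
$$

**Resolution of singularities** (Hironaka; see Bierstone and Milman, 1988, Section 4). Let $K\not\equiv0$ be real analytic on $\mathbb R^p$. There is a proper surjective analytic map $\pi$ from a real analytic manifold to $\mathbb R^p$ with the following property. Every point of the manifold is the origin of analytic coordinates in which $K\circ\pi$ is a monomial times a nowhere-vanishing analytic function.

### A.2 Statement and proof of Lemma A.1

Let $g,V_1,\dots,V_n$ be families of order $D$, let $b_1,\dots,b_n$ be analytic functions of $\theta$, and put

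$$
F=g+\sum_ib_i\,\rho(V_i).
$$

Fix $\theta_0$. For $z\in\mathcal A_D\setminus\mathcal A_{D-1}$, the *cluster* $I(z)$ is the set of indices $i$ with $V_i(\theta_0,\cdot)=\varepsilon_iz$ for a sign $\varepsilon_i$. For such $i$, the parity of $\rho$ gives $\tilde b_i=\pm b_i$ with $b_i\rho(V_i)=\tilde b_i\rho(\varepsilon_iV_i)$.

**Lemma A.1 (Clusters do not cancel).** *Let $z\in\mathcal A_D\setminus\mathcal A_{D-1}$, let $\psi$ be $\rho$ or the identity, and put $G=\sum_{i\in I(z)}\tilde b_i\,\psi(\varepsilon_iV_i)$. For every ball $\mathcal B\subset\mathbb R^r$, there are constants $C,N$ and a neighborhood of $\theta_0$ on which*

$$
|G(\theta,x)|\le C(1+\|x\|)^N\,\|F(\theta,\cdot)\|_{L^2(\mathcal B)}\qquad\text{for all }x\in\mathbb R^r .
$$

*Proof.* **Step 1: curves.** Let $\theta(t)$ be an analytic curve with $\theta(0)=\theta_0$. We say that a family is $O(t^\nu)$ if, along the curve, its Taylor coefficients of degree less than $\nu$ vanish for every $x$. We claim that $F=O(t^\nu)$ implies $G=O(t^\nu)$.

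By the chain rule, the Taylor coefficients of $g$ and of each $V_i$ lie in $\mathcal A_D$. Suppose $V_i(\theta_0,\cdot)\in\mathcal A_{D-1}$. The Taylor coefficients of $b_i\rho(V_i)$ are polynomials in those of $V_i$ and in $\tanh q(V_i(\theta_0,\cdot))\in\mathcal A_D$, so they also lie in $\mathcal A_D$.

The remaining indices split into clusters $I(z_1),\dots,I(z_k)$, where $z_1=z$ and $z_a\ne\pm z_{a'}$ for $a\neq a'$. Define the cluster moments

$$
\mu_{a,n}=\sum_{i\in I(z_a)}\tilde b_i\,(\varepsilon_iV_i-z_a)^n,\qquad n\ge0 .
$$

Each $\mu_{a,n}$ is $O(t^n)$ and has Taylor coefficients in $\mathcal A_D$. Expanding $\rho$ around $z_a$ shows that cluster $a$ contributes $\sum_n\rho^{(n)}(z_a)\mu_{a,n}/n!$ to $F$. For $j<\nu$ the coefficient of $t^j$ in $F$ is zero, and therefore

$$
\sum_{a=1}^k\sum_{n\le j}\frac{[t^j]\mu_{a,n}}{n!}\,\rho^{(n)}(z_a)\in\mathcal A_D .
$$

By Lemma B.2, every $[t^j]\mu_{a,n}$ is zero. So all the moments are $O(t^\nu)$, and hence so is $G=\sum_n\psi^{(n)}(z)\mu_{1,n}/n!$.

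**Step 2: divisibility.** The function $K(\theta)=\int_{\mathcal B}F(\theta,x)^2dx$ is analytic. If $K=O(t^{2\nu})$ along a curve, then the Taylor coefficients of $F$ of degree less than $\nu$ vanish on $\mathcal B$. By analyticity they vanish everywhere, so Step 1 gives $G=O(t^\nu)$. If $K\equiv0$, applying this to lines through $\theta_0$ gives $G\equiv0$ and we are done.

Otherwise, let $\pi$ resolve $K$, and take coordinates $s$ centered at a point of $\pi^{-1}(\theta_0)$. Since $K\ge0$, we have $K(\pi(s))=s^{2\alpha}k(s)$ for a multi-index $\alpha$, with $k\ge c>0$ on a closed cube around the origin.

Fix $x$ and write $H(s)=G(\pi(s),x)$, with Taylor series $\sum_\delta H_\delta s^\delta$. For real numbers $\xi_i$ and positive integers $\omega_i$, consider the curve $s_i=\xi_it^{\omega_i}$. Its image under $\pi$ starts at $\theta_0$, and $K=O(t^{2\langle\omega,\alpha\rangle})$ along it. Hence

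$$
\sum_{\delta:\ \langle\omega,\delta\rangle=j}H_\delta\,\xi^\delta=0\qquad\text{for all }\xi\text{ and all }j<\langle\omega,\alpha\rangle .
$$

Thus $H_\delta=0$ whenever $\langle\omega,\delta\rangle<\langle\omega,\alpha\rangle$ for some $\omega$. If $\delta_i<\alpha_i$ for some $i$, this holds with $\omega_i$ large and the other entries equal to one. So $s^\alpha$ divides the Taylor series of $H$.

**Step 3: the inequality.** By Step 2 and analyticity, $\partial_i^jH$ vanishes on the slice $s_i=0$ of the cube whenever $j<\alpha_i$. Applying Taylor's theorem in one coordinate at a time gives, throughout the cube,

$$
|H(s)|\le|s^\alpha|\,\sup|\partial^\alpha H|\le\sqrt{K(\pi(s))/c}\cdot C(1+\|x\|)^N .
$$

The last step uses the chain rule and the fact that $G$ is a family of order $D+1$. Neither the cube nor the constants depend on $x$.

The interiors of finitely many such cubes cover the compact fiber $\pi^{-1}(\theta_0)$. Since $\pi$ is proper, they cover the preimage of a neighborhood of $\theta_0$. Since $\pi$ is surjective, the inequality holds on that neighborhood. ∎

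**Corollary A.2 (Decoding one unit).** *Let $f=g+\sum_ib_i\sigma(v_i)$ and $f^*=g^*+\sum_ja_j\sigma(u_j)$, where $g,g^*,v_i,u_j$ are families of order $D$ and the $a_j,b_i$ are coordinates of $\theta$. Fix an index $j$, a ball $\mathcal B$, and a compact set $\Theta$ at every point of which*

$$
|b_i|\le B,\qquad|a_j|\ge\gamma,\qquad u_j\notin\mathcal A_{D-1},\qquad u_j\ne\pm u_{j'}\ \text{ for }j'\ne j .
$$

*There are constants $C,N$ such that for every $\theta\in\Theta$, some coefficients $c_i,c_i'\in[-B/\gamma,B/\gamma]$ satisfy, for all $x$,*

$$
\Bigl|\sum_ic_i\rho(v_i)-\rho(u_j)\Bigr|+\Bigl|\sum_ic_i'v_i-u_j\Bigr|\le C(1+\|x\|)^N\|f-f^*\|_{L^2(\mathcal B)} .
$$

*Proof.* The terms $\kappa b_iv_i/2$ and $\kappa a_ju_j/2$ have order $D$, so $F=f-f^*$ has the form required by Lemma A.1. Fix $\theta_0\in\Theta$ and take $z=u_j(\theta_0,\cdot)$. Its cluster consists of teacher unit $j$, with coefficient $-a_j$, and a possibly empty set $I$ of student units.

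Apply the lemma with both choices of $\psi$ and divide by $a_j$. This proves the claim for $\theta\in\Theta$ near $\theta_0$, with $c_i=b_i/a_j$ and $c_i'=\varepsilon_i\tilde b_i/a_j$ for $i\in I$ and zero otherwise. Finitely many such neighborhoods cover $\Theta$. ∎

### A.3 Proof of Theorem 4.3

**Removing the input dimension.** The two networks together have at most $2mL+2$ weight vectors. Let $r=\min(d,2mL+2)$. Choose $U\in\mathbb R^{r\times d}$ with orthonormal rows whose span contains the part of each weight vector that acts on $x$. Both networks are then networks in the variable $Ux\in\mathbb R^r$, with the same $B$ and $\gamma$.

The ball in Assumption 4.2 contains a ball $\mathcal B$ of radius $\eta_r/2$ from a fixed finite list. On $\mathcal B$ both outputs are bounded by a constant, so

$$
\varepsilon^2:=\|f-f^*\|^2_{L^2(\mathcal B)}\le C\,\mathcal R_S(f).
$$

There are finitely many possibilities for $r$, $\mathcal B$ and the layer widths. We may therefore fix them and work on $\mathbb R^r$.

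**The teacher uses its full depth.** In this step $h^\ell$ denotes the teacher's activations. We show by induction that no nontrivial real linear combination of the entries of $h^\ell$ lies in $\mathcal A_{\ell-1}$. This is clear for $h^0=x$.

Suppose it holds for all layers below $\ell$. The entries of $h^k$ lie in $\mathcal A_k$. So a linear combination of $(1,h^0,\dots,h^{\ell-1})$ whose highest nonzero block is $h^k$ lies outside $\mathcal A_{k-1}$, and in particular these functions are linearly independent. The first two items of Assumption 4.1 now give

$$
u_j^\ell\in\mathcal A_{\ell-1}\setminus\mathcal A_{\ell-2},\qquad u_j^\ell\ne\pm u_{j'}^\ell\quad(j\ne j'). \tag{1}
$$

Lemma B.2 with $D=\ell-1$ completes the induction.

**Descending through the layers.** We show that each $u_j^\ell$ is within $C\varepsilon$ in $L^2(\mathcal B)$ of a linear combination $\tilde u_j^\ell$ of the entries of $v^\ell$, with coefficients bounded by $C$. For $\ell=L+1$, take $\tilde u=f$.

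Suppose this holds for layer $\ell+1$, and let $j$ be a teacher unit in layer $\ell$. By the third item of Assumption 4.1, it has weight of magnitude at least $\gamma$ in some $u_{j'}^{\ell+1}$. Both $u_{j'}^{\ell+1}$ and $\tilde u_{j'}^{\ell+1}$ are outputs of networks with $\ell$ hidden layers and bounded weights.

Let $\Theta$ be the set of all such pairs of networks in which the teacher satisfies the first two items of Assumption 4.1 and gives unit $j$ an output weight of magnitude at least $\gamma$. This set is compact, and (1) holds on it. Corollary A.2 with $D=\ell-1$ gives bounded coefficients with

$$
\Bigl|\sum_ic_i\rho(v_i^\ell)-\rho(u_j^\ell)\Bigr|+\Bigl|\sum_ic_i'v_i^\ell-u_j^\ell\Bigr|\le C(1+\|x\|)^N\varepsilon\qquad\text{on }\mathbb R^r. \tag{2}
$$

Setting $\tilde u_j^\ell=\sum_ic_i'v_i^\ell$ continues the induction.

**Conclusion.** Define $\Gamma_\ell$ to decode the constant feature exactly, to decode $u_j^\ell$ by $\sum_ic_i'v_i^\ell$, and to decode $\sigma(u_j^\ell)$ by

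$$
\sum_ic_i\,\sigma(v_i^\ell)+\frac\kappa2\sum_i(c_i'-c_i)\,v_i^\ell .
$$

In the original variables, (2) gives $\|\Gamma_\ell\Phi^\ell(x)-\Phi_*^\ell(x)\|^2\le C(1+\|Ux\|)^{2N}\mathcal R_S(f)$ for every $x\in\mathbb R^d$. Minkowski's inequality gives $\mathbb E_Q(1+\|Ux\|)^{2N}\le r^{2N}M_N(Q)$, which proves the theorem. We also record that the entries of $\Gamma_L$ have magnitude at most $B/\gamma$. ∎

### A.4 Proof of Theorem 4.5

Pad every layer to width $m$ with zero weights. The class $\mathcal N(L,m,B)$ then has at most $Cd$ parameters, which lie in a ball of radius $C$. Since $\sigma$ is Lipschitz, the output is at most $C(1+\|x\|)$ in magnitude and is $C(1+\|x\|)$-Lipschitz in the parameters. Also $\mathbb E_{P_S}\|x\|^2\le Md$.

Take $\Delta$ to be the squared Hellinger distance. The teacher lies in the class, so Lemma B.3 gives

$$
\mathbb E\,\mathcal R_S(\hat f)\le C\,d\log(dn_S)/n_S .
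$$

Now condition on the source sample. The head $\Gamma_L^\top\beta$ has norm at most $(2m+1)B^2/\gamma$, so it is feasible. By Theorem 4.3, its squared error on the target is at most $C\mathcal R_S(\hat f)$. Apply Lemma B.3 to the heads, with $p=2m+1$ and $\Lambda(x)=C(1+\|Ux\|)$, for which $\mathbb E_{P_T}\Lambda^2\le C$. This gives

$$
\mathbb E[\mathcal H_T\mid\hat f]\le C\,\mathcal R_S(\hat f)+(2m+1)\log(Cn_T)/n_T .
$$

Taking expectations finishes the proof. ∎

### A.5 Proof of Theorem 4.6

By Appendix A.1, the tokens after $D$ updates are families of order $D$, and so are their normalizations. Say that a vector *has grade $D$* if its entries lie in $\mathcal A_D$ and some entry lies outside $\mathcal A_{D-1}$. Let $\bar h$ denote $h$ minus the mean of its entries.

We claim that for almost every teacher, $\bar h_1$ has grade $D$ after $D$ updates. We use induction on $D$ and Fubini's theorem, exposing the parameters in the order in which they are used. The events involved are Lebesgue measurable: by induction on its definition, $\mathcal A_D$ is a Suslin subset of $C^\infty(\mathbb R^r)$, and the networks depend continuously on their parameters. For $D=0$, the vector $\bar h_1$ is nonconstant for almost every $E$.

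**Normalization preserves the grade.** Let $w$ be the embedding dimension. The vector $z_1=\mathrm{LN}(h_1)$ is obtained from $n=\bar h_1/\sqrt{\|\bar h_1\|^2/w+\epsilon}$ by an affine map, which is invertible when the gains are nonzero. Moreover,

$$
\bar h_1=n\sqrt{\epsilon/(1-\|n\|^2/w)}
$$

is algebraic over the entries of $n$. So if $\bar h_1$ has grade $D$, then $z_1$ does too.

For $t\ne t'$, we also have $z_t\not\equiv z_{t'}$ for almost all parameters. By analyticity it suffices to find one example. If all earlier $W_O,W_2$ are zero and the other parameters are generic, then $z_t$ is a nonconstant function of $x_t$ alone.

**Attention raises the grade.** Let $s_t$ be the score that token 1 assigns to token $t$ in the first head. For $t\ne t'$, consider the class modulo $\mathcal A_{D-1}$ of

$$
s_t-s_{t'}=(W_Qz_1+c_Q)^\top W_K(z_t-z_{t'}).
$$

It is a polynomial function of $(W_Q,c_Q,W_K)$ with values in a finite-dimensional real vector space. Suppose it were identically zero, and let $\delta$ be a nonzero entry of $z_t-z_{t'}$. Then $\delta$ and all entries of $\delta z_1$ would lie in $\mathcal A_{D-1}$. So would all entries of $z_1$, a contradiction. Hence for almost all parameters the scores are distinct modulo $\mathcal A_{D-1}$, and by Lemma B.1 the $e^{s_t}$ are linearly independent over $\mathcal A_D$.

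The first entry $o$ of this head's output satisfies $\sum_te^{s_t}\bigl((W_Vz_t)_1-o\bigr)=0$. If $o\in\mathcal A_D$, then all the $(W_Vz_t)_1$ coincide, which fails for almost every $W_V$. So $o\notin\mathcal A_D$.

**The feedforward update raises the grade.** For almost every $W_1$, the first entry of $W_1z_1+c_1$ lies outside $\mathcal A_{D-1}$. By Lemma B.2, its activation lies outside $\mathcal A_D$.

In either kind of update, the class of the new $\bar h_1$ modulo $\mathcal A_D$ is therefore a nonzero linear function of the output matrix $W_O$ or $W_2$. Here we use $w\ge2$. This function is nonzero almost everywhere, which proves the claim.

Finally, let $D$ be twice the number of blocks. For almost every teacher, the pooling preactivations lie outside $\mathcal A_{D-1}$, are distinct up to sign, and have nonzero output weights. Apply Corollary A.2 to each of them. Take $\Theta$ to be the fixed teacher times the compact set of students, and $\mathcal B$ to be a ball on which the source density is bounded below. As in Appendix A.3, $\|f-f^*\|_{L^2(\mathcal B)}^2\le C\mathcal R_S(f)$, and the coefficients assemble into $\Gamma$. ∎

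### A.6 Proof of Theorem 4.7

By homogeneity we may assume $\|v_i\|=1$. The normalized Hermite coefficients $c_n$ of $z_+=(|z|+z)/2$ satisfy $c_1=1/2$, $c_n=0$ for odd $n\ge3$, and $c_n^2\asymp(n+1)^{-5/2}$ for even $n$. Put $S_n=\sum_ib_iv_i^{\otimes n}-\sum_ja_jw_j^{\otimes n}$. Orthogonality of the Hermite polynomials gives

$$
\mathbb E(f-f^*)^2=\sum_nc_n^2\|S_n\|_F^2 .
$$

Let $p$ be the least even integer with $p\ge\log(2k)/\gamma$, and let $A=\sum_j\beta_j^2/a_j^2$. For $n\ge p$, the Gram matrix of the tensors $w_j^{\otimes n}$ has unit diagonal and off-diagonal entries of magnitude at most $1/(2k)$. Its eigenvalues are therefore at least $1/2$. So for $n\in\{p,p+1\}$ there is a tensor $P_n$ with $\langle P_n,w_j^{\otimes n}\rangle=\beta_j/a_j$ for all $j$ and $\|P_n\|_F^2\le2A$. Define

$$
g(x)=\frac12\sum_ib_i\langle P_p,v_i^{\otimes p}\rangle\,|v_i^\top x|+\frac12\sum_ib_i\langle P_{p+1},v_i^{\otimes(p+1)}\rangle\,v_i^\top x .
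$$

The same formula with $(a_j,w_j)$ in place of $(b_i,v_i)$ gives $g^*$. Write $S[P]$ for tensor contraction, so that $\|S[P]\|_F\le\|S\|_F\|P\|_F$. Then

$$
\begin{aligned}
\mathbb E(g-g^*)^2&=\sum_{n\text{ even}}c_n^2\|S_{n+p}[P_p]\|_F^2+\tfrac14\|S_{p+2}[P_{p+1}]\|^2\\
&\le2A\Bigl(\sum_{n\text{ even}}c_n^2\|S_{n+p}\|_F^2+\tfrac14\|S_{p+2}\|_F^2\Bigr).
\end{aligned}
$$

Both $c_n^2/c_{n+p}^2$, for even $n$, and $1/c_{p+2}^2$ are $O(p^{5/2})$. Since $p=O(\log(2k)/\gamma)$, the theorem follows. ∎

### A.7 Proof of Proposition 5.1

Gated activations and ReLU satisfy $\sigma(g)-\sigma(-g)=g$. A layer with preactivations $(g,-g)$ therefore passes $g$ on unchanged, using outgoing weights of norm $\sqrt2$. Its features lie in the span of $1,g,\sigma(g)$.

Choose four linearly independent entries of $\Phi_*^L$, and let $\lambda>0$ be the least eigenvalue of their Gram matrix. If the student ends in such a layer, some unit vector annihilates the corresponding four entries of $\Gamma\Phi$. The decoding error is then at least $\lambda$. It remains to compute a suitable $g$ before the last layer.

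For item 1, take $g=f^*$.

For item 2, note that the functions $\sigma(w^\top x+c)$ with $\|(w,c)\|\le1$ span a dense subspace of $L^2(P_S)$. Indeed, suppose a function is orthogonal to all of them. Differentiating in $w$ at zero shows that it is orthogonal to every monomial, because $\sigma$ is analytic and not a polynomial. So one hidden layer can compute some $g$ arbitrarily close to $f^*$. Duplicating its units and splitting their outgoing weights evenly makes the norm of those weights at most one. The remaining layers pass $g$ on.

For item 3, every continuous piecewise linear function on $\mathbb R^d$ is computed exactly by a ReLU network with at most $\lceil\log_2(d+1)\rceil$ hidden layers (Arora et al., 2018, Theorem 2.1). Compute $g=f^*$ in this way and pass it on. ∎

## B Technical Lemmas

**Lemma B.1.** *Let $D\ge0$ and $y_1,\dots,y_k\in\mathcal A_D$. There are $w_1,\dots,w_p\in\mathcal A_D$, vectors $n_i\in\mathbb Z^p$ and functions $g_i\in\mathcal A_{D-1}$ such that $y_i=\langle n_i,w\rangle+g_i$ and $e^{w_1},\dots,e^{w_p}$ are algebraically independent over the fraction field of $\mathcal A_D$. In particular, if the $y_i$ are distinct modulo $\mathcal A_{D-1}$, then the $e^{y_i}$ are linearly independent over $\mathcal A_D$.*

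*Proof.* The images of the $y_i$ in the real vector space $\mathcal A_D/\mathcal A_{D-1}$ generate a free abelian group. Let $w_1,\dots,w_p$ lift a basis of this group. This gives the required representation, and the $w_a$ are $\mathbb Q$-linearly independent modulo $\mathcal A_{D-1}$.

Suppose the $e^{w_a}$ satisfy a nontrivial polynomial relation with coefficients in a finite set $S\subset\mathcal A_D$. Unwinding the definition of $\mathcal A_D$ one level at a time gives a finite set $Y\subset\mathcal A_{D-1}$ such that the $w_a$ and all elements of $S\cup Y$ are algebraic over $\mathbb R(x,e^g:g\in Y)$. Choose $\xi_1,\dots,\xi_n\in Y$ forming a basis of the $\mathbb Q$-span of $Y$ modulo $\mathbb R$. The same elements are then algebraic over $\mathbb R(x,e^\xi)$, which has transcendence degree at most $r+n$.

The tuple $(\xi,w)$ is $\mathbb Q$-linearly independent modulo $\mathbb R$. Extend it by a tuple $x'$ of $s$ coordinate functions to a basis, modulo $\mathbb R$, of the $\mathbb Q$-span of $(\xi,w,x)$. The Jacobian of $(\xi,w,x')$ has rank $r$, so the Ax–Schanuel theorem gives

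$$
\operatorname{trdeg}_{\mathbb R}\mathbb R(\xi,w,x',e^\xi,e^w,e^{x'})\ge n+p+s+r .
$$

But every element of this field is algebraic over $\mathbb R(x,e^\xi,e^w,e^{x'})$. By the assumed relation, that field has transcendence degree at most $r+n+(p-1)+s$, a contradiction.

For the last claim, $e^{y_i}$ is the nonzero element $e^{g_i}\in\mathcal A_D$ times the Laurent monomial in $e^w$ with exponent $n_i$, and these exponents are distinct. ∎

**Lemma B.2.** *Let $D\ge0$, and let $z_1,\dots,z_k\in\mathcal A_D\setminus\mathcal A_{D-1}$ satisfy $z_i\ne\pm z_j$ for $i\ne j$. If a finite sum $\sum_{i,n}p_{in}\,\rho^{(n)}(z_i)$ with coefficients $p_{in}\in\mathcal A_D$ lies in $\mathcal A_D$, then every $p_{in}$ is zero.*

*Proof.* Since $\tanh'=1-\tanh^2$, the derivative $\rho^{(n)}(z)$ is a polynomial in $z$ and $\tanh q(z)$. By induction it has degree $n+1$ in $\tanh q(z)$, with leading coefficient $(-1)^nn!\,q'(z)^n(z/2)^\kappa$.

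Suppose some $p_{in}$ is nonzero, and discard the indices $i$ whose coefficients all vanish. With $y_i=q(z_i)$, the hypothesis becomes

$$
\sum_iQ_i(\tanh y_i)=p_0, \tag{3}
$$

where $p_0\in\mathcal A_D$ and each $Q_i$ is a polynomial of positive degree with coefficients in $\mathcal A_D$. We have $y_i\notin\mathcal A_{D-1}$, because $z_i$ is algebraic over $\mathbb R(y_i)$. We also have $y_i\ne\pm y_j$, because $q$ is odd and injective.

By Lemma B.1, write $2y_i=\langle n_i,w\rangle+g_i$, where $n_i\ne0$. With $Z_a=e^{w_a}$,

$$
\tanh y_i=\frac{e^{g_i}Z^{n_i}-1}{e^{g_i}Z^{n_i}+1}.
$$

After clearing denominators, (3) says that a Laurent polynomial over $\mathcal A_D$ vanishes at $Z$. By algebraic independence, all its coefficients are zero. Hence, at each $x$, (3) remains true when the $Z_a$ are replaced by arbitrary positive numbers.

Choose $\zeta\in\mathbb R^p$ such that every $\lambda_i=\langle n_i,\zeta\rangle$ is nonzero, and substitute $Z_a=\exp(w_a(x)+2\zeta_a\tau)$. This gives

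$$
\sum_iQ_i\bigl(x;\ \tanh(y_i(x)+\lambda_i\tau)\bigr)=p_0(x) \tag{4}
$$

for all real $\tau$. Fix $x$ at which the leading coefficients of the $Q_i$ are nonzero and $y_i(x)\ne\pm y_j(x)$ for $i\ne j$. Such a point exists because $\mathcal O$ is an integral domain. Then (4) is an identity of meromorphic functions of $\tau\in\mathbb C$.

Let $i$ maximize $|\lambda_i|$. Term $i$ has a pole at $\tau_0=(\sqrt{-1}\,\pi/2-y_i(x))/\lambda_i$. Suppose term $j\ne i$ also has a pole there. Comparing imaginary parts shows that $\lambda_j/\lambda_i$ is an odd integer, hence $\pm1$. Comparing real parts then gives $y_j(x)=\pm y_i(x)$, which we excluded. So the left side of (4) has a pole while the right side is constant, a contradiction. ∎

The last lemma is a standard likelihood bound (see Zhang, 2006), which we prove in the form we use.

**Lemma B.3.** *Let $y\mid x\sim p_{f^\circ(x)}$, and let $\theta$ range over a compact subset of a ball of radius $R$ in $\mathbb R^p$. Suppose that*

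$$
|f_\theta|,\,|f^\circ|\le\Lambda,\qquad|f_\theta-f_{\theta'}|\le\Lambda\|\theta-\theta'\|
$$

*for a function $\Lambda(x)\ge1$ with $\mathbb E\Lambda^2\le S$. Let $\mathcal H(\theta)$ be the mean squared Hellinger distance between $p_{f_\theta(x)}$ and $p_{f^\circ(x)}$. A minimizer $\hat\theta$ of the log loss on $n$ independent samples satisfies*

$$
\mathbb E\,\mathcal H(\hat\theta)\le\frac14\inf_\theta\mathbb E(f_\theta-f^\circ)^2+\frac{p\log(1+2RSn)+3}{n}.
$$

*Proof.* Let $\mathcal L(\theta)$ be the total log loss of $f_\theta$ on the sample minus that of $f^\circ$. Then $\mathbb E\,e^{-\mathcal L(\theta)/2}=(1-\mathcal H(\theta))^n$. So $X_\theta=n\mathcal H(\theta)-\mathcal L(\theta)/2$ satisfies $\mathbb Ee^{X_\theta}\le1$.

Take a $1/(nS)$-net of the parameter set with at most $(1+2RSn)^p$ points, and let $\theta'$ be the net point nearest to $\hat\theta$. By Jensen's inequality, $\mathbb EX_{\theta'}\le p\log(1+2RSn)$.

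On $[-\Lambda,\Lambda]$, the derivative of the loss in the prediction has magnitude at most $2\Lambda+|y-f^\circ(x)|$ for regression and at most $1$ for classification. Hence $\mathbb E|\mathcal L(\theta')-\mathcal L(\hat\theta)|\le3$. The squared Hellinger distance is 1-Lipschitz in the prediction, so $\mathcal H(\hat\theta)\le\mathcal H(\theta')+1/n$.

Finally, $\mathrm{KL}(p_{z'}\|p_z)\le(z-z')^2/2$ in both models. For any fixed $\theta$, this gives $\mathbb E\mathcal L(\hat\theta)\le\mathbb E\mathcal L(\theta)\le\frac n2\,\mathbb E(f_\theta-f^\circ)^2$. Substituting these bounds into $n\mathcal H(\theta')=X_{\theta'}+\mathcal L(\theta')/2$ proves the lemma. ∎
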